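# The price of partial information in K-armed bandits with covariates over symmetric convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed bandit problem with i.i.d. covariates of arbitrary unknown law, when the expected reward of each arm belongs to a given bounded, symmetric and convex class of functions. Suppose that the class vanishes at some point and that the margin parameter is at most 1. Up to logarithmic factors, and for all $2\le K\le n$, we show that the minimax regret at horizon $n$ is at most $K$ times the minimax regret of the full information game at horizon $n/K$. It is also at least $K$ times that of the two-armed full information game at horizon $n/K$. The upper bound can fail for every larger margin parameter. The proof rests on a combinatorial parameter that interpolates between the fat-shattering dimension and the star number, and on a policy called Selective Successive Elimination (SSE). We also determine, up to logarithmic factors, the minimax regret over Sobolev balls of integer order embedded in the continuous functions, for all $K\le n$ and all margin parameters.

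## 1. Introduction

In the bandit problem of Robbins [19], an operator repeatedly pulls one of $K$ arms and sees the reward of that arm only. Woodroofe [24] added a covariate, observed before each pull, on which the rewards depend. Nonparametric versions were then studied in [25] and [18]. Perchet and Rigollet [17] considered $\beta$-Hölder expected rewards on $[0,1]^d$, with $\beta\le1$, a covariate density bounded above and below, and a margin parameter $\alpha$. Their adaptively binned elimination policy has regret at most of order
$$n\Big(\frac{K\log K}{n}\Big)^{\beta(1+\alpha)/(2\beta+d)} .$$
For two arms, this is the rate of the *full information* game, in which all rewards are revealed. For $K$ arms, the regret per step is obtained by replacing $n$ with roughly $n/K$. A pull is thus worth a fraction $1/K$ of a full observation, and the need to explore costs nothing more.

The analysis of [17] uses the local structure of Hölder functions, as does its extension to $\beta>1$ in [14]. For general classes, the reductions to regression of [9, 22] give optimal rates in $n$ when there is no margin condition. Applied to $K$ separate Hölder functions, however, their bound exceeds the one above by a factor of about $\sqrt K$. The gap-dependent bounds of [10] involve disagreement coefficients, whose worst-case size is governed by a star number. That number is already infinite for functions of bounded variation. These results do not tell whether the phenomenon found in [17] holds beyond Hölder classes.

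The goal of this paper is to show that it holds for every symmetric convex class, when the law of the covariates is unrestricted. Write $\mathsf B_n(K)$ and $\mathsf F_n(K)$ for the minimax regrets of the bandit and full information games. If the class vanishes at some point and $\alpha\le1$, we prove that, up to powers of $\log n$,
$$K\,\mathsf F_{\lceil n/K\rceil}(2)\ \lesssim\ \mathsf B_n(K)\ \lesssim\ K\,\mathsf F_{\lceil n/K\rceil}(K), \tag{1.1}$$
with constants that depend neither on the class nor on $K$. There are three ingredients.

1. A *bouquet* is a family of sets, each shattered by functions that nearly vanish on the others. Bouquets determine $\mathsf F_n(K)$ up to logarithmic factors. Unlike metric entropy, they capture its dependence on $K$.
2. *Selective Prediction* (SP) estimates a single arm and may abstain. When there is no bouquet of $\lambda$ sets of a given size, its error bound is about $\lambda$ times smaller than its abstention bound.
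3. *Selective Successive Elimination* (SSE) uses this asymmetry. An abstention is visible, so pulls can be directed at the arms that cause it. An error is invisible and may affect any of the $K$ arms, so errors have to be much rarer.

For Sobolev balls $W^\beta_q$ we prove matching lower bounds, which show two new effects. First, for moderate $K$ the factor $K$ of the Hölder case becomes $K^{1+d/(\beta q)}$. Second, when $1+\alpha>q(1+\beta/d)$, bandit feedback has a polynomial price even with two arms. The case $d=\beta=q=1$ shows that the condition $\alpha\le1$ in (1.1) cannot be relaxed. For $\alpha>1$ we prove a substitute inequality.

Our results have some limits. Since no density is assumed, our Hölder rates for $\alpha>0$ correspond to those of [2, Section 4] and are slower than those of [17]. The SSE policy knows $n$, $\alpha$ and the class, and we make no claim of computational efficiency. We do not claim that the upper bound in (1.1) is attained by every class.

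Several of our tools have a history. Successive elimination is due to [8], and the use of accuracy levels goes back to [3]. The trade-off between abstentions and mistakes was studied without noise in [21], and a related one in [13]. Abstaining predictors were used for bandits in [1]. Bouquets combine fat-shattering [16] with the star number of [11] in its scale-sensitive form [10]. The estimator inside SP is a polyhedral estimator in the sense of [15], and we analyze it by a leave-one-out argument as in [12]. The price of bandit feedback has also been studied for multiclass classification [5, 7], where the model is a class of policies rather than of reward functions.

## 2. Prediction bounds for a single arm

Throughout, $\mathcal X$ is a measurable space and $\mathcal F$ is a *ball*, that is, a convex set of measurable functions $\mathcal X\to[-1/2,1/2]$ with $\mathcal F=-\mathcal F\ne\{0\}$. We assume that $\mathcal F$ has a countable subset that is dense for pointwise convergence. This only serves to make the selections below measurable. Let $\varsigma=\sup_{f,x}|f(x)|$, let $\|\cdot\|$ be the Euclidean norm, and fix a tolerance $\kappa\in(0,2^{-11}]$.

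Consider an array of points $x_{k,l}\in\mathcal X$, with rows $k\le\lambda$ and columns $l\le w$. We identify a function with the array of its values. For $\sigma\in\{\pm1\}^w$, let $\sigma^{[k]}$ be the array whose $k$th row is $\sigma$ and whose other rows vanish.

**Definition 2.1.** The array is a *$(\lambda,w,\delta)$-bouquet* if there are functions $f_{k,\sigma}\in\mathcal F$ such that, for each $k\le\lambda$ and for $\sigma$ uniform on $\{\pm1\}^w$,
$$\mathbb E_\sigma\|e_{k,\sigma}\|^2\le\kappa w\delta^2,\qquad\text{where } e_{k,\sigma}=f_{k,\sigma}-\delta\sigma^{[k]} .$$

Deleting rows from a bouquet leaves a bouquet. Every bouquet has $\delta\le 1/2+\sqrt\kappa\,\delta$, hence $\delta\le1$. A $(1,1,\delta)$-bouquet exists for every $\delta<\varsigma$. Replacing $f_{k,\sigma}$ by $(f_{k,\sigma}-f_{k,-\sigma})/2$, we may always assume that $\mathbb E_\sigma e_{k,\sigma}=0$.

The SP procedure has parameters $w\ge1$, $\delta\in(0,1]$ and $n\ge2$. Set
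$$r=\sqrt{48\,w\log n},\qquad b=\Big\lceil\frac{8r^2}{\kappa\delta^2}\Big\rceil. \tag{2.1}$$
Given points $x_1,\dots,x_M$, let $V\subset\mathbb R^M$ be the closure of $\{(f(x_t))_{t\le M}:f\in\mathcal F\}$.

A *pattern* is a pair $p=(T,s)$, with $T\subset\{1,\dots,M\}$, $1\le|T|\le2w-1$ and $s\in\{\pm1\}^T$, for which the convex set
$$V_p=\{v\in V:\ s_tv_t\ge2\delta\ \text{ for all }t\in T\}$$
is nonempty. Let $v_p$ be its point of least norm, and let $\phi_p=v_p/\|v_p\|$. By convexity,
$$\langle\phi_p,v\rangle\ge\|v_p\|\qquad\text{for all }v\in V_p. \tag{2.2}$$

A set $B\subset\{1,\dots,M\}$ is *blind* if there are signs $s\in\{\pm1\}^B$ with the following property: for every nonempty $T\subset B$ with $|T|\le 2w-1$, the pair $p=(T,s|_T)$ is a pattern and $\|v_p\|\le r$. Subsets of blind sets are blind.

The *abstention set* $A$ is defined as follows. If $w>1$, it is the union of a maximal family of disjoint blind sets of size $b$. If $w=1$, it is the union of all blind sets, which is then itself blind. In both cases $A$ depends only on $x_1,\dots,x_M$.

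> **Policy 1. Selective Prediction (SP)**
>
> *Input:* a sample of $m$ pairs $(X,Y)$; parameters $w,\delta,n$.
>
> Draw, once and for all, $\iota$ uniformly in $\{1,\dots,m+1\}$ and fair coins $\epsilon_1,\dots,\epsilon_{m+1}\in\{0,1\}$. Given a query $x$:
> 1. Insert $x$ into the sample at position $\iota$, and number the resulting points $x_1,\dots,x_{m+1}$.
> 2. Set $Z_\iota=0$. For $t\ne\iota$, set $Z_t=2\epsilon_tY_t$, where $Y_t$ is the response at $x_t$.
> 3. If $\iota\in A$, abstain.
> 4. Otherwise return $\hat v_\iota$, where $\hat v$ minimizes $\max_p|\langle\phi_p,Z-v\rangle|$ over $v\in V$.

When the regression function is $f$, we say that SP *errs* at $x$ if it returns a value at distance at least $4\delta$ from $f(x)$.

**Theorem 2.1.** *Assume that $\mathcal F$ has no $(\lambda,w,\delta)$-bouquet. Run SP on $m<n$ independent copies of a pair $(X,Y)$ with $|Y|\le1$ and $\mathbb E[Y|X]=f(X)$, $f\in\mathcal F$. Then, at an independent copy of $X$,*
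$$\mathbb P(\text{SP abstains})\le\frac{2\lambda b}{m+1},\qquad \mathbb P(\text{SP errs})\le\frac{2b\,\mathbb 1(w>1)}{m+1}+\frac2{n^3}.$$

*Proof.* Let $M=m+1\le n$.

*First part: The abstention set is small.* We show that $|A|<2\lambda b$. Otherwise there are disjoint blind sets $B_1,\dots,B_{2\lambda}$ of size $b$, with signs $s$. We construct a bouquet from them.

Let $W=2w-1$. Draw independently $t_{k,l}$ uniformly in $B_k$, for $k\le2\lambda$ and $l\le W$. For $I\subset\{1,\dots,W\}$, let $v_{k,I}$ be the vector $v_p$ of the pattern supported by $\{t_{k,l}:l\in I\}$ with signs $s$, and let $v_{k,\varnothing}=0$. Define
$$\xi_{k,I}=\sum_{(k',l')\notin\{k\}\times I}v_{k,I}(t_{k',l'})^2 .$$
The vector $v_{k,I}$ has norm at most $r$ and is independent of the positions in this sum. Since the $B_k$ are disjoint, $\mathbb E\xi_{k,I}\le\zeta:=Wr^2/b$.

Fix a realization for which the average of $\xi_{k,I}$ over $k$ and $I$ is at most $\zeta$. Keep $\lambda$ rows $k$ for which the average over $I$ is at most $2\zeta$. In each of these rows, Markov's inequality shows that more than half of the sets $I$ satisfy $\xi_{k,I}+\xi_{k,I^c}\le8\zeta$.

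For such a set $I$, let $u$ be the array that vanishes outside row $k$ and has entries
$$u_{k,l}=\tfrac12v_{k,I}(t_{k,l})\quad(l\in I),\qquad u_{k,l}=-\tfrac12v_{k,I^c}(t_{k,l})\quad(l\notin I).$$
Then $s(t_{k,l})u_{k,l}$ is at least $\delta$ for $l\in I$ and at most $-\delta$ for $l\notin I$. The vector $(v_{k,I}-v_{k,I^c})/2$ lies in $V$. Read along the array, it is at squared distance at most $(\xi_{k,I}+\xi_{k,I^c})/2\le4\zeta$ from $u$.

There are more than $2^{W-1}=\sum_{i<w}\binom Wi$ such sets $I$. By Sauer's lemma, recalled in the Appendix, they shatter $w$ columns. Keep only these $w$ entries of row $k$, and do the same in each of the $\lambda$ rows. By Lemma A.1(i), every array $\delta\sigma^{[k]}$ is then a convex combination of the arrays $u$. It is therefore at squared distance at most $4\zeta<\kappa w\delta^2$ from an element of $V$. The inequality is strict, so this element may be taken in $\mathcal F$. We have obtained a $(\lambda,w,\delta)$-bouquet, which is a contradiction.

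*Second part: The error set is blind.* Consider the symmetric experiment in which position $\iota$ also carries a response and $Z_\iota=2\epsilon_\iota Y_\iota$. Given the covariates, the $Z_t$ are independent, lie in $[-2,2]$ and have means $f(x_t)$. There are at most $(2n)^{2w-1}$ patterns. By Hoeffding's inequality, the event
$$\max_p|\langle\phi_p,Z-f\rangle|\le r$$
fails with probability at most $2(2n)^{2w-1}e^{-r^2/8}\le n^{-3}$.

On this event, $h=(\hat v-f)/2$ lies in $V$ and satisfies $|\langle\phi_p,h\rangle|\le r$ for all $p$. Let $B=\{t:|h_t|\ge2\delta\}$, with the signs of $h$. If $p$ is supported by a subset of $B$ and has these signs, then $h\in V_p$, and (2.2) gives $\|v_p\|\le r$. Hence $B$ is blind. If $w=1$, then $B\subset A$. If $w>1$, then $|B\setminus A|<b$ by maximality.

*Third part: Conclusion.* In the symmetric experiment, $\iota$ is uniform and independent of $A$ and $B$. Thus $\iota\in A$ with probability at most $2\lambda b/M$, and $\iota\in B\setminus A$ with probability at most $b\mathbb 1(w>1)/M+n^{-3}$. The actual experiment is the symmetric one conditioned on $\epsilon_\iota=0$. This conditioning leaves the first probability unchanged and at most doubles the second. $\square$

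## 3. Bandit with covariates

### 3.1. Machine and games

A *machine* is an i.i.d. sequence $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$, $t\ge1$. The covariate $X_t\in\mathcal X$ has an arbitrary unknown law $P_X$. The rewards lie in $[-1,1]$ and satisfy
$$\mathbb E[Y_t^{(i)}|X_t]=f^{(i)}(X_t),\qquad f^{(i)}\in\mathcal F,\quad i=1,\dots,K.$$
A *policy* is a sequence of random maps $\pi_t:\mathcal X\to\{1,\dots,K\}$, each built from earlier observations and private randomness. At time $t$, arm $\pi_t(X_t)$ is pulled. In the *bandit game*, the operator observes $X_t$ and the reward of that arm. In the *full information game*, the operator observes $X_t$ and all $K$ rewards.

Let $f^\star=\max_if^{(i)}$, and call $f^\star(x)-f^{(i)}(x)$ the *gap* of arm $i$ at $x$. In both games the regret is
$$R_n(\pi)=\mathbb E\sum_{t=1}^n\big(f^\star(X_t)-f^{(\pi_t(X_t))}(X_t)\big).$$

### 3.2. Margin condition and minimax regrets

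Let $\Delta(x)$ be the smallest positive gap at $x$, with $\Delta(x)=0$ if all arms are tied. We use the margin condition of [17], written for all $\delta>0$.

**Margin condition.** For parameters $\alpha\ge0$ and $C_0\ge1$,
$$P_X(0<\Delta\le\delta)\le C_0\delta^\alpha\qquad\text{for all }\delta>0 .$$

The condition is void when $\alpha=0$. We denote by $\mathsf B_n(K)$ and $\mathsf F_n(K)$ the values of $\inf_\pi\sup R_n(\pi)$ in the bandit and full information games. The supremum is over all $K$-armed machines that satisfy the margin condition.

A point $x_0\in\mathcal X$ is *blank* if every function of $\mathcal F$ vanishes at $x_0$. Our lower bounds use such a point to hold the probability mass that the margin condition does not allow on small gaps. One can always be adjoined to $\mathcal X$, which amounts to allowing steps where nothing is at stake.

Until Section 6, the letters $c$ and $C$ denote positive constants that depend only on $\alpha$, $C_0$ and $\kappa$.

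### 3.3. Two measures of complexity

Define
$$\Phi(\lambda,w,\delta)=\min\Big\{\frac{K\lambda w}{\delta},\ n\delta^{1+\alpha}\Big(1\wedge\frac K\lambda\Big)\Big\},$$
and let $\Phi_n^\star(K)$ be its supremum over all bouquets of $\mathcal F$. Define also
$$\Gamma_m(K)=\sup\ \min\Big\{\frac{\lambda w}\delta,\ m\delta^{1+\alpha}\Big\},$$
where the supremum is over bouquets with $\lambda\le K$ rows. Both quantities are positive and finite. The first will bound the bandit regret, and the second will characterize the full information regret.

**Proposition 3.1.** *Let $2\le K\le n$ and $m=\lceil n/K\rceil$. Then $\Phi_n^\star(K)\ge K\Gamma_m(K)/2$. Moreover:*

- *if $\alpha\le1$, then $\Phi_n^\star(K)\le4K\Gamma_m(K)$;*
- *for every $\alpha\ge0$, $\ \Phi_n^\star(K)\le\sqrt2\,K\max_{t\le m}\sqrt{m/t}\ \Gamma_t(K)$.*

*Proof.* We have $n\le Km\le2n$. This gives the first claim, and shows that $\Phi\le K\Gamma_m(K)$ for bouquets with $\lambda\le K$. Consider now a $(\lambda,w,\delta)$-bouquet with $\lambda>K$.

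Suppose that $\alpha\le1$, and let $\ell=\lfloor\sqrt{\lambda/K}\rfloor$. Keep $K\ell$ rows, split them into $K$ groups of $\ell$, and concatenate each group $G$ into a single row. To the signs $(\sigma_k)_{k\in G}$, associate the function $\ell^{-1}\sum_{k\in G}f_{k,\sigma_k}\in\mathcal F$. The arrays $e_{k,\sigma_k}$ are independent and centered, so
$$\mathbb E\Big\|\frac1\ell\sum_{k\in G}e_{k,\sigma_k}\Big\|^2\le\frac{\kappa w\delta^2}{\ell}=\kappa\,(\ell w)\Big(\frac\delta\ell\Big)^2 .$$
We obtain a $(K,\ell w,\delta/\ell)$-bouquet. Since $\ell^2\ge\lambda/(4K)$ and $\ell^{1+\alpha}\le\lambda/K$,
$$K\Gamma_m(K)\ge\min\Big\{\frac{K^2\ell^2w}\delta,\ \frac{n\delta^{1+\alpha}}{\ell^{1+\alpha}}\Big\}\ge\frac14\Phi(\lambda,w,\delta).$$

For general $\alpha$, keep $K$ rows and let $t^*=Kw\delta^{-2-\alpha}\ge1$. If $t^*\ge m$, then $K\Gamma_m(K)\ge n\delta^{1+\alpha}\ge\Phi$. Otherwise $t=\lceil t^*\rceil$ satisfies $t\le m\wedge 2t^*$ and $\Gamma_t(K)\ge Kw/\delta$. Hence
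$$\sqrt2\,K\sqrt{m/t}\ \Gamma_t(K)\ge K\sqrt{nw\delta^\alpha}.$$
The right-hand side is the geometric mean of the two terms that define $\Phi$, so it is at least $\Phi$. $\square$

## 4. Selective Successive Elimination

Fix $2\le K\le n$. Set $R=2\Phi_n^\star(K)$ and $\delta_j=2^{-j}\varsigma$. Let $J$ be the number of integers $j\ge1$ such that $n\delta_j^{1+\alpha}\ge R$. If $J=0$, the policy pulls arbitrary arms.

For $j\le J$, the existence of a $(1,1,\delta_j)$-bouquet forces $K/\delta_j<R\le n$. In particular $J\le\log_2n$. Define
$$N_j=\frac{R\delta_j}K>1,\qquad \lambda_j=\lceil N_j\rceil\wedge\Big\lfloor\frac{Kn\delta_j^{1+\alpha}}R\Big\rfloor,\qquad w_j=\Big\lceil\frac{N_j}{\lambda_j}\Big\rceil,\qquad \tau_j=\frac R{\delta_j^{1+\alpha}} .$$
These choices give $\Phi(\lambda_j,w_j,\delta_j)\ge R$, so $\mathcal F$ has no $(\lambda_j,w_j,\delta_j)$-bouquet.

We have $\lambda_jw_j\le3N_j$. If $w_j>1$, then $\lambda_j\ge Kn\delta_j^{1+\alpha}/(2R)$ and $w_j\le2N_j/\lambda_j$. The integer $b_j$ given by (2.1) for $(w_j,\delta_j)$ therefore satisfies
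$$K\lambda_jb_j\le\frac{CR\log n}{\delta_j},\qquad \frac{K^2b_j\mathbb 1(w_j>1)}{\tau_j}\le\frac{CR\log n}{n\delta_j}. \tag{4.1}$$

The policy attaches a state to each $x\in\mathcal X$. It consists of a *level* $j(x)$, a set $S(x)$ of *active* arms and a nonempty set $U(x)\subset S(x)$ of *pending* arms. Pending arms are those that have not yet been estimated at $x$ at the current level. The state need only be computed at the covariates that occur.

Time is divided into phases $k=0,1,2,\dots$. Phase $k$ consists of
$$D=J(\lfloor\log_2K\rfloor+1)$$
rounds, each of length $\tau=2^k$.

> **Policy 2. Selective Successive Elimination (SSE)**
>
> Initialize $j(x)=1$ and $S(x)=U(x)=\{1,\dots,K\}$. In each round, of length $\tau$:
>
> *Exploration.* At each step $t$, pull an arm uniformly at random in $U(X_t)$. Stop at time $n$.
>
> *Prediction.* For each arm $i$ and level $j\le J$, build the predictor $\mathrm{SP}_{i,j}$, with parameters $(w_j,\delta_j,n)$, from the pulls of arm $i$ in this round.
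>
> *Elimination.* For each $x$ whose level $j=j(x)$ satisfies $j\le J$ and $\tau\ge\tau_j$:
> 1. For each $i\in U(x)$ such that $\mathrm{SP}_{i,j}$ does not abstain at $x$, store its output as $\hat f^{(i)}(x)$ and remove $i$ from $U(x)$.
> 2. If $U(x)$ is now empty, remove from $S(x)$ every arm $i$ with $\hat f^{(i)}(x)<\max_{i'\in S(x)}\hat f^{(i')}(x)-8\delta_j$. Then set $U(x)\leftarrow S(x)$ and $j(x)\leftarrow j+1$.

The level plays the part of the depth of a bin in [17]. As arms leave $U(x)$, the remaining ones are pulled more often at $x$. This is what saves a factor $K$ on abstentions.

**Theorem 4.1.** *Let $\mathcal F$ be a ball, $\alpha\ge0$ and $2\le K\le n$. On every machine that satisfies the margin condition, the SSE policy $\tilde\pi$ has regret*
$$R_n(\tilde\pi)\le C\,\Phi_n^\star(K)\,(\log n)^7 .$$

*Proof.* Suppose that an optimal arm is active at $x$ at the start of level $j$, and that no estimate stored at this level is an error. Then this arm survives the elimination, and all survivors have gap at most $16\delta_j=32\delta_{j+1}$. Initially, all gaps are at most $2\varsigma\le32\delta_1$. By induction,
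$$\begin{gathered}\text{if }x\text{ has reached level }j\text{ with no error stored at the levels below }j,\\ \text{then all active arms at }x\text{ have gap at most }32\delta_j.\end{gathered} \tag{4.2}$$

Let $\mathcal E_j$ be the random set of points at which an error is stored at level $j$ before time $n$. We apply (4.2) at the first level with an error, or at the current level if there is none. This shows that the gap of the arm pulled at $x$ is at most
$$32\sum_{j\le J}\delta_j\mathbb 1(x\in\mathcal E_j)+32\sum_{j\le J+1}\delta_j\mathbb 1\big(j(x)=j,\ 0<\Delta(x)\le32\delta_j\big). \tag{4.3}$$
The covariate $X_t$ is independent of the state at time $t$. The expected gap at time $t$ can therefore be computed at a point $X\sim P_X$ independent of the whole run.

By the margin condition and the definition of $J$, level $J+1$ contributes at most $Cn\delta_{J+1}^{1+\alpha}\le CR$ to the regret. This settles the case $J=0$, and we now assume that $J\ge1$.

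*First part: A single round.* Consider a round of length $\tau$ that ends before time $n$, and condition on its past. Let
$$p_i(x)=\frac{\mathbb 1(i\in U(x))}{|U(x)|},\qquad u_i=\int p_i\,\mathrm dP_X .$$
Arm $i$ is pulled $m_i\sim\mathrm{Bin}(\tau,u_i)$ times. Given $m_i$, these pulls form an i.i.d. sample with covariate law $p_iP_X/u_i$ and regression function $f^{(i)}$. Since $u_i\mathbb E[1/(m_i+1)]\le1/\tau$, Theorem 2.1 yields
$$\mathbb E\big[p_i(X)\mathbb 1(\mathrm{SP}_{i,j}\text{ abstains at }X)\big]\le\frac{2\lambda_jb_j}\tau, \tag{4.4}$$
$$\mathbb E\big[p_i(X)\mathbb 1(\mathrm{SP}_{i,j}\text{ errs at }X)\big]\le\frac{2b_j\mathbb 1(w_j>1)}\tau+\frac{2u_i}{n^3}. \tag{4.5}$$

*Second part: Control of the errors.* An estimate of arm $i$ is stored at $x$ only if $p_i(x)\ge1/K$. At level $j$, this happens only in rounds with $\tau\ge\tau_j$. There are at most $n$ such rounds, and the sum of $1/\tau$ over them is at most $2D/\tau_j$. Summing (4.5) over arms and rounds gives
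$$\mathbb P(X\in\mathcal E_j)\le\frac{4DK^2b_j\mathbb 1(w_j>1)}{\tau_j}+\frac{2K}{n^2}.$$
By (4.1), and since $R>K$, the first sum in (4.3) contributes at most $CJDR\log n$ to the regret.

*Third part: Control of the time spent at each level.* Fix $j\le J$. The phases with $2^k<2\tau_j$ last at most $4D\tau_j$ steps in total. By the margin condition, the contribution of level $j$ to the second sum in (4.3) during these phases is at most $CD\tau_j\delta_j^{1+\alpha}=CDR$.

Say that $x$ *stalls at level $l$* in a round if $\mathrm{SP}_{i,l}$ abstains at $x$ for more than half of the arms $i\in U(x)$. By (4.4) and Markov's inequality, $X$ does so with probability at most $4K\lambda_lb_l/\tau$.

Now let $2^k\ge2\tau_j$. During phase $k-1$, every level $l\le j$ satisfies $\tau\ge\tau_l$. Each round in which a point at such a level does not stall at least halves its pending set. Without stalls, a level is completed within $\lfloor\log_2K\rfloor+1$ rounds, so $D$ rounds take the point beyond level $j$. Hence a point that is at level $j$ during phase $k$ has stalled at some level $l\le j$ during phase $k-1$. For $X$, this has probability at most
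$$D\sum_{l\le j}\frac{4K\lambda_lb_l}{2^{k-1}}\le\frac{CDR\log n}{2^k\delta_j},$$
where we used (4.1). Phase $k$ lasts at most $D2^k$ steps, so level $j$ contributes at most $CD^2R\log n$ during this phase.

*Fourth part: Conclusion.* There are at most $1+\log_2n$ phases. Adding all contributions gives $R_n(\tilde\pi)\le CJD^2R(\log n)^2$. Finally, $JD^2\le C(\log n)^5$. $\square$

## 5. The price of partial information

We first determine the value of the full information game.

**Theorem 5.1.** *Let $\mathcal F$ be a ball, $\alpha\ge0$, $K\ge2$, $m\ge1$ and $n\ge K\vee m$. Then $\mathsf F_m(K)\le C\,\Gamma_m(K)(\log n)^3$. If $\mathcal F$ has a blank point, then also $\mathsf F_m(K)\ge c\,\Gamma_m(K)$.*

*Proof. First part: Upper bound.* Let $R=2\Gamma_m(K)$, and let $J$ be the number of $j\ge1$ with $m\delta_j^{1+\alpha}\ge R$. As in Section 4, $N_j:=R\delta_j>1$ for $j\le J$, and $J\le\log_2n$. Set $\lambda_j=\lceil N_j\rceil\wedge K$ and $w_j=\lceil N_j/\lambda_j\rceil$. Then there is no $(\lambda_j,w_j,\delta_j)$-bouquet, and $\delta_j\lambda_jb_j\le CR\log n$. Moreover, $w_j>1$ implies $\lambda_j=K$.

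At time $t$, build the predictors $\mathrm{SP}_{i,j}$ from all past observations, using the same position $\iota$ for all of them. The $K$ predictors of level $j$ share their covariates, so they abstain together. By Theorem 2.1, the probability that they abstain at $X_t$, or that one of them errs there, is at most $4\lambda_jb_j/t+2n^{-2}$.

Go through the levels in order, eliminating arms as in Policy 2, and stop at the first abstention. Then pull any remaining arm. By (4.2), the expected gap at time $t$ is at most
$$32\sum_{j\le J}\delta_j\Big(\frac{4\lambda_jb_j}t+\frac2{n^2}\Big)+C\delta_{J+1}^{1+\alpha}.$$
Summing over $t\le m$ gives at most $CR(\log n)^3$.

*Second part: Lower bound.* Take a $(\lambda,w,\delta)$-bouquet with $\lambda\le K$. Keep $\lambda'=\lambda\wedge\lfloor K/2\rfloor\ge\lambda/3$ rows, and let $N=\lambda'w$. Draw $\sigma=(\sigma_k)_{k\le\lambda'}$ uniformly. Arms $2k-1$ and $2k$ have expected rewards $f_{k,\sigma_k}$ and $-f_{k,\sigma_k}$, and all other arms have expected reward $0$. Given the covariate, the rewards are independent with values in $\{\pm1\}$.

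Call an index $a=(k,l)$ *bad* if $|e_{k',\sigma_{k'}}(a)|>\delta/4$ for some $k'$, and let $\mathcal B$ be the set of bad indices. By Markov's inequality,
$$\mathbb E|\mathcal B|\le16\kappa N\le N/128 .$$
If $a=(k,l)$ is not bad, the sign $\sigma_a$ tells which of the arms $2k-1$ and $2k$ is optimal at $x_a$, and every other arm has gap at least $\delta/2$.

Set $\eta=\min\{(\delta/2)^\alpha,\ N/(48m\delta^2)\}$. At each step, with probability $\eta$, a uniform index $a$ is drawn. If an index is drawn and is not bad, then $X_t=x_a$. Otherwise $X_t$ is the blank point. The margin condition holds for every $\sigma$.

Let $\mathcal D$ record the indices drawn in the $m$ steps, together with a reward vector at $x_a$ for each of them, bad or not. The observations of the operator can be simulated from $(\mathcal D,\mathcal B)$. A $\pm1$ variable with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. The mutual information therefore satisfies
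$$I(\sigma;\mathcal D)\le\frac{2m\eta}N\sum_k\mathbb E\|f_{k,\sigma_k}\|^2\le2(1+\sqrt\kappa)^2m\eta\delta^2\le\frac N{16}.$$
The entropy of $\mathcal B$ is at most $N$ times the binary entropy of $1/128$, which is less than $N/16$ nats. Since the $N$ signs are independent,
$$\sum_aI(\sigma_a;\mathcal D,\mathcal B)\le I(\sigma;\mathcal D,\mathcal B)\le N/8 .$$
By the inequalities of Pinsker and Jensen, any guess of $\sigma_a$ is wrong with probability at least $1/2-\sqrt{1/16}=1/4$, on average over $a$.

At time $t$, guess $\sigma_{k,l}=1$ if and only if $\pi_t(x_{k,l})=2k-1$. A wrong guess at an index that is not bad costs at least $\delta/2$. The regret, averaged over $\sigma$, is thus at least
$$m\eta\,\frac\delta2\Big(\frac14-\frac1{128}\Big)\ge c\min\Big\{m\delta^{1+\alpha},\frac{\lambda w}\delta\Big\}. \qquad\square$$

Lower bounds for the bandit game use a more rigid configuration. An array of distinct points $x_{k,l}$, $k\le\lambda$, $l\le w$, is a *$(\lambda,w,\delta)$-grid* if it has the following property. For every subset $T$ with at most one point in each column, some $f_T\in\mathcal F$ equals $\delta$ on $T$ and $-\delta$ on the rest of the array.

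**Proposition 5.1.** *If the ball $\mathcal F$ has a blank point and a $(\lambda,w,\delta)$-grid, then $\mathsf B_n(K)\ge\Phi(\lambda,w,\delta)/128$.*

*Proof.* Spread mass $\delta^\alpha$ uniformly over the grid, and put the rest on the blank point. Rewards take values in $\{\pm1\}$. Arm 1 has expected reward $0$, and arm $i\ge2$ has expected reward $f_{T_i}$. All positive gaps are at least $\delta$, so the margin condition holds.

Let $\rho=\frac12(1\wedge\lambda/K)$. Independently for each arm $i\ge2$ and each column, put a uniform point of the column in $T_i$ with probability $\rho$, and no point otherwise.

For a grid point $a$, let $n_a$ be the number of visits to $a$, and $n_{i,a}$ the number of pulls of arm $i$ there. Write $\nu=\mathbb En_a=n\delta^\alpha/(\lambda w)$. Let $G_{i,a}$ be the event that $a\notin T_{i'}$ for all $i'\ne i$. It has probability at least $1-K\rho/\lambda\ge1/2$. Define
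$$L_{i,a}=\mathbb 1(G_{i,a})\big[n_{i,a}\mathbb 1(a\notin T_i)+(n_a-n_{i,a})\mathbb 1(a\in T_i)\big].$$
A step adds at most 2 to $\sum_{i,a}L_{i,a}$, and it adds nothing unless the pulled arm has gap at least $\delta$. The average regret is therefore at least $\frac\delta2\sum_{i,a}\mathbb EL_{i,a}$.

Fix $(i,a)$. Condition on all the random choices, except that of arm $i$ in the column of $a$, and assume that $G_{i,a}$ holds. Let $\mathbb P_0$ be the law of the game when no point of this column is chosen, and $\mathbb P_1$ its law when $a$ is chosen. These two cases have probabilities $1-\rho\ge1/2$ and $\rho/\lambda\le 1/2$. With $y=\mathbb E_0n_{i,a}$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)=y\,\delta\log\frac{1+\delta}{1-\delta}\le4y\delta^2 .$$
If $y\ge1/(8\delta^2)$, the conditional mean of $L_{i,a}$ is at least $1/(16\delta^2)$.

Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. Since $X_t$ is independent of $\pi_t$, we get $\mathbb E_1n_{i,a}\le y+\nu/2$. The conditional mean of $L_{i,a}$ is then at least
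$$\frac y2+\frac\rho\lambda\Big(\frac\nu2-y\Big)\ge\frac{\rho\nu}{2\lambda}.$$
Summing over the $(K-1)\lambda w$ pairs $(i,a)$, the average regret is at least
$$\frac\delta4(K-1)\lambda w\,\min\Big\{\frac1{16\delta^2},\frac{\rho\nu}{2\lambda}\Big\}\ge\frac{\Phi(\lambda,w,\delta)}{128}. \qquad\square$$

We can now state our main result.

**Theorem 5.2.** *Let $\mathcal F$ be a ball with a blank point, let $2\le K\le n$, and let $m=\lceil n/K\rceil$. If $0\le\alpha\le1$, then*
$$\frac{c\,K\,\mathsf F_m(2)}{(\log n)^3}\ \le\ \mathsf B_n(K)\ \le\ C(\log n)^7\,K\,\mathsf F_m(K).$$
*If $\alpha>1$, the first inequality still holds, and*
$$\mathsf B_n(K)\le C(\log n)^7\,K\max_{t\le m}\sqrt{m/t}\ \mathsf F_t(K).$$
*The constants depend only on $\alpha$ and $C_0$.*

*Proof.* Take $\kappa=2^{-11}$. The two upper bounds follow by applying, in turn, Theorem 4.1, Proposition 3.1 and the lower bound of Theorem 5.1.

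For the lower bound, take a $(\lambda,w,\delta)$-bouquet with $\lambda\le2$. By Lemma A.1(ii), its first row contains a $(1,w',\delta/2)$-grid with $w'\ge w/6$. Since $n\ge Km/2$, Proposition 5.1 gives
$$\mathsf B_n(K)\ge cK\min\{\lambda w/\delta,\ m\delta^{1+\alpha}\}.$$
Hence $\mathsf B_n(K)\ge cK\Gamma_m(2)$, and the upper bound of Theorem 5.1 completes the proof. $\square$

## 6. Minimax regret over Sobolev balls

Let $\mathcal X=[0,1]^d$ and $q\in[1,\infty]$. Let $\beta\ge1$ be an integer such that either $\beta>d/q$, or $q=1$ and $\beta=d$. Let $\mathcal F$ consist of the restrictions to $\mathcal X$ of the continuous functions $f:\mathbb R^d\to[-1/2,1/2]$ with $\|D^\beta f\|_{L_q}\le L$, where $L>0$ is fixed. When $q=\infty$, we also allow any real $\beta>0$ and read $\|D^\beta f\|_{L_\infty}$ as the Hölder seminorm. Set
$$\beta'=\beta-\frac dq,\qquad K_n=n^{d/((2+\alpha)\beta'+2d)},$$
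and define
$$\Psi_n(K)=\begin{cases} n\Big(\dfrac{K^{1+d/(\beta q)}}n\Big)^{\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d}}+K\,n^{\frac{\beta'+d}{(2+\alpha)\beta'+2d}}, & K\le K_n,\\[3mm] n\Big(\dfrac Kn\Big)^{\frac{\beta'(1+\alpha)}{(2+\alpha)\beta'+d}}, & K>K_n.\end{cases}$$

**Theorem 6.1.** *For this class, for every $\alpha\ge0$ and all $2\le K\le n$,*
$$c\,\Psi_n(K)\le\mathsf B_n(K)\le C\,\Psi_n(K)(\log n)^7,$$
*where $c$ and $C$ depend only on $d,\beta,q,L,\alpha$ and $C_0$.*

The proof also shows that $\Phi_n^\star(K)\le C\Psi_n(K)$. By Proposition 3.1 and Theorem 5.1, it follows that $\mathsf B_n(K)\ge cK\,\mathsf F_{\lceil n/K\rceil}(K)/(\log n)^3$. Sobolev balls thus attain the upper end of (1.1).

For fixed $K$, the full information regret is at most the first term of $\Psi_n(K)$, up to logarithmic factors, by Theorem 5.1 and (6.1) below. The second term is polynomially larger exactly when $1+\alpha>q(1+\beta/d)$. This resembles the transition from the dense to the sparse zone in function estimation [6], but here the transition is caused by the feedback.

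In particular, take $d=\beta=q=1$ and $K=2$. Then $\mathsf B_n\ge c\sqrt n$, whereas $\mathsf F_n\le Cn^{2/(3+\alpha)}(\log n)^3$. Both bounds also hold for the subclass that vanishes at the origin. The upper bound in (1.1) therefore fails for every $\alpha>1$.

*Proof of Theorem 6.1. First part: Bouquets.* We show that, for $\kappa$ small enough in terms of $d$ and $\beta$, every bouquet satisfies
$$\delta\le CN^{-\beta/d}\lambda^{1/q},\qquad N=\lambda w. \tag{6.1}$$
Let $\mathcal P$ be the space of polynomials of degree less than $\beta$, and let $n_0=\dim\mathcal P+1$. We use the Bramble–Hilbert inequality [4, Chapter 4], which is Taylor's formula in the Hölder case. For every Euclidean ball $Q$ of radius $h$,
$$\inf_{P\in\mathcal P}\sup_Q|f-P|\le Ch^{\beta'}\|D^\beta f\|_{L_q(Q)}. \tag{6.2}$$

Since $\delta\le1$, we may assume that $N\ge n_0$. By continuity, and at the cost of replacing $\kappa$ by $2\kappa$, we may also assume that the points have distinct positive mutual distances. For each index $a$, let $Q_a$ be the smallest closed Euclidean ball centered at $x_a$ that contains $n_0$ points of the array.

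Every $y\in\mathbb R^d$ lies in at most $C_1=C_1(d,\beta)$ of the $Q_a$, by the cone argument of [23]. Indeed, cover $\mathbb R^d$ by finitely many cones with apex $y$ and angular diameter at most $\pi/3$. In a given cone, consider the centers $x_a$ such that $y\in Q_a$. The ball of the farthest one contains all of them, so there are at most $n_0$.

Comparing volumes, there is a set $\mathcal A$ of at least $N/2$ indices $a$ for which $Q_a$ has radius at most $CN^{-1/d}$.

For each $a$, choose a vector $c_a$ that is supported by the $n_0$ points in $Q_a$, annihilates $\mathcal P$, and has largest absolute entry equal to 1. Let $k(a)$ be the row of that entry. By Jensen's inequality, $\mathbb E_\sigma|\langle c_a,\delta\sigma^{[k(a)]}\rangle|\ge\delta$. By the overlap bound and the Cauchy–Schwarz inequality,
$$\sum_a\mathbb E_\sigma|\langle c_a,e_{k(a),\sigma}\rangle|\le C_1\sum_{a'}\mathbb E_\sigma\max_k|e_{k,\sigma}(a')|\le C_1\sqrt{2\kappa}\,N\delta .$$
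Choose $\kappa$ so that $C_1\sqrt{2\kappa}\le1/4$. Using (6.2), Hölder's inequality and the overlap bound again, we get
$$\frac{N\delta}4\le\sum_{a\in\mathcal A}\mathbb E_\sigma|\langle c_a,f_{k(a),\sigma}\rangle|\le CN^{-\beta'/d}\,N^{1-1/q}(C_1\lambda)^{1/q}L .$$
This is (6.1).

*Second part: Grids.* Place the $N$ points $x_a$ at the centers of disjoint cubes of side $h\asymp N^{-1/d}$ in $[1/2,1]^d$. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(-1/2,1/2)^d$, with $\varphi(0)=1$. Let $\chi$ be a smooth compactly supported function with values in $[0,1]$, equal to 1 on $[1/2,1]^d$ and to 0 at the origin. The functions
$$f_T(x)=\delta\Big(2\sum_{a\in T}\varphi\Big(\frac{x-x_a}h\Big)-\chi(x)\Big),\qquad|T|\le w,$$
vanish at the origin and satisfy $\|D^\beta f_T\|_{L_q}\le C\delta N^{\beta/d}\lambda^{-1/q}$. The subclass that vanishes at the origin thus has a $(\lambda,w,\delta)$-grid whenever $\delta\le cN^{-\beta/d}\lambda^{1/q}$.

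*Third part: Optimization.* Rounding $\lambda$ and $w$, or multiplying $\delta$ by a constant, changes $\Phi$ by a constant factor only. By Theorem 4.1 and Proposition 5.1, it remains to maximize $\Phi$ over real $\lambda,w\ge1$ and $\delta\le(\lambda w)^{-\beta/d}\lambda^{1/q}$.

Let $\theta=d/(\beta q)$. Since $\Phi$ is nondecreasing in $w$, we may take $\lambda w=\lambda^\theta\delta^{-d/\beta}$. The constraint $w\ge1$ then reads $\delta\le\lambda^{-\beta'/d}$.

Suppose that $K\le K_n$. For fixed $\lambda$, the two terms of $\Phi$ are equal at
$$\delta_\lambda=\Big(\frac{\lambda^\theta(K\vee\lambda)}n\Big)^{\beta/((2+\alpha)\beta+d)} .$$
This choice is feasible when $\lambda\le K_n$, and it saturates the constraint at $\lambda=K_n$. The resulting value of $\Phi$ is nondecreasing on $[1,K]$ and proportional to a power of $\lambda$ on $[K,K_n]$. For $\lambda>K_n$, we have $\Phi\le Kn\lambda^{-1-(1+\alpha)\beta'/d}$, which is at most the value at $K_n$. The maximum is therefore reached at $\lambda=K$ or at $\lambda=K_n$. These give the two terms of $\Psi_n(K)$.

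Suppose that $K>K_n$. Let $N_*=(n/K)^{d/((2+\alpha)\beta'+d)}\in[1,K]$ and $\delta_*=N_*^{-\beta'/d}$. Then
$$\Phi(N_*,1,\delta_*)=KN_*/\delta_*=n\delta_*^{1+\alpha}=\Psi_n(K).$$
Every feasible triple satisfies $\delta\le(\lambda w)^{-\beta'/d}$. If $\delta\le\delta_*$, the second term of $\Phi$ is at most $\Psi_n(K)$. If $\delta>\delta_*$, then $\lambda w<N_*$ and the first term is at most $\Psi_n(K)$. $\square$

## Appendix: Technical lemma

Sauer's lemma [20] states that a family of more than $\sum_{i<k}\binom Wi$ subsets of a set of size $W$ shatters some subset of size $k$. We also use the bound $\sum_{i\le uW}\binom Wi\le2^{H(u)W}$ for $u\le1/2$, where $H$ is the binary entropy in bits. Part (i) below is classical.

**Lemma A.1.**

(i) *Suppose that for each $\sigma\in\{\pm1\}^w$ there is a vector $u^\sigma\in\mathbb R^w$ with $\sigma_lu^\sigma_l\ge\delta$ for all $l$. Then the convex hull of these vectors contains $[-\delta,\delta]^w$.*

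(ii) *Every $(1,w,\delta)$-bouquet contains a $(1,w',\delta/2)$-grid with $w'\ge w/6$.*

*Proof.* (i) Given $y\in\mathbb R^w$, let $\sigma$ be its vector of signs. Then $\langle y,u^\sigma\rangle\ge\delta\sum_l|y_l|$. Hence no hyperplane strictly separates a point of the cube from the convex hull.

(ii) At least half of the vectors $\sigma$ satisfy $\|e_{1,\sigma}\|^2\le2\kappa w\delta^2$. Each of these has at most $8\kappa w\le w/256$ *exceptional* coordinates, meaning coordinates where $|e_{1,\sigma}|>\delta/2$.

If $w\le6$, such a vector has no exceptional coordinate. By symmetry and convexity, any single point of the bouquet is then a $(1,1,\delta/2)$-grid.

Let $w\ge7$. There are at most $2^{(H(1/256)+1/256)w}\le2^{0.041w}$ ways to choose the exceptional coordinates and the signs on them. One such choice is shared by at least $2^{0.959w-1}>2^{0.812w}\ge2^{H(1/4)w}$ vectors $\sigma$. By Sauer's lemma, these vectors shatter more than $w/4$ of the remaining coordinates. On these coordinates, (i) applies to the functions $f_{1,\sigma}$ with $\delta/2$ in place of $\delta$. $\square$
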